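# Closed-Loop Best Linear Approximations Determine Noisy Fading Memory Plants With a Nonlinear Mean Response up to an All-Pass Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**—The best linear approximation (BLA) of a nonlinear plant is a ratio of two cross-power spectra. In open loop it misses the even nonlinearities, and it sees the process noise only through the mean response. This paper asks how much remains hidden when the feedback controller is varied as well. We consider discrete-time, single-input, single-output Lipschitz plants with exponentially fading memory, Gaussian process noise and a centered output. If the noise-averaged response is nonlinear, then the exact BLAs under arbitrarily weak linear feedback and nearly white Gaussian references of one fixed power determine the probability law of the output for every input, up to an all-pass filter acting on both input and output. Conversely, plants related in this way have the same BLA and the same distortion and noise spectra in every linear loop that is stable for both. Only finitely many plants remain, and in a minimum phase case only the sign change $(u,y)\to(-u,-y)$. Examples show that the nonlinear mean response, the variation of the controller and the variation of the reference spectrum cannot be dropped.

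**Index Terms**—best linear approximation, nonlinear systems, feedback, process noise, identifiability, all-pass filter.

## I. Introduction

The best linear approximation (BLA) is what a frequency response measurement converges to when the plant is nonlinear. It was introduced for open loop experiments in [1], carried over to feedback in [2], and extended to plants with process noise in [3], [4]. A textbook account is given in [5].

The BLA depends on the experiment, and this dependence carries information. Pintelon, Schoukens and Lataire [4] repeat the measurement at several reference powers to tell a nonlinear input-output relation (Type I) from an interaction between the input and the process noise (Type II). Their test also needs the variances of the estimate, because even nonlinearities can leave the BLA unchanged. Their setup has one more adjustable element, the controller, which returns both the distortions and the process noise to the plant input. This suggests the question studied here: *which plants have the same BLA for every controller and every reference spectrum?*

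The closest earlier work uses changes of the BLA with the excitation to choose among block-oriented structures [6]–[8]. The conditions obtained in [7] are necessary but not sufficient, and the methods surveyed in [9] work within an assumed structure. In [10], feedback is applied to make a Lur'e system easier to identify. Models without an assumed structure are classically obtained from higher order input-output correlations [11], [12]. We know of no earlier description of all plants that share their BLAs.

We treat discrete-time Lipschitz plants with exponentially fading memory, Gaussian process noise and a centered output. Compared with [3], [4] and [6]–[9], the contributions are:

- For a plant with a Type I nonlinearity, the BLAs under weak feedback determine the whole stochastic input-output behavior up to an all-pass filter. No block structure or finite degree is assumed.
- This ambiguity is exact: it persists in every linear loop that is stable for both plants.
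- The ambiguity is finite, and is described by the zeros of one kernel.
- A BLA that changes with neither the controller nor the reference spectrum excludes a Type I nonlinearity. This settles, for the present class, the case left undecided by the BLA column of Table I in [4].

These are identifiability results. They use exact BLAs from infinitely many experiments.

The proofs borrow several ideas. The expansion in the loop gain is a diagram expansion of the kind used in [13], combined with Price's theorem [14]. It is known from delay-based computing that long delays make one nonlinear element act as a network [15]. To isolate a single diagram we use Wiener's averaging of Fourier coefficients and Whitney's argument that a 3-connected graph is determined by its cycles [16]. The construction of the all-pass filter is a variant of the fact that symmetric multipliers on an abelian group are trivial [17]. The converse uses a bounded relative entropy argument familiar from Gibbs measures [18].

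Sections II and III define the experiments and the plants. Section IV states the results, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Class of Experiments

Time is discrete, $q$ is the backward shift operator, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Definition 1 (Filters).** A filter is an operator $A(q)=\sum_{m\in\mathbb Z}A_mq^m$ with real coefficients that decay exponentially as $|m|\to\infty$. Its frequency response is $\hat A(\omega)=A(e^{-j\omega})$. It is causal if $A_m=0$ for $m<0$, strictly causal if also $A_0=0$, and all-pass if $|\hat A|\equiv1$.

An all-pass filter need not be causal. Since $q$ is the backward shift, the nonminimum phase zeros of a causal filter $A(z)$ are those with $0<|z|<1$.

**Definition 2 (Experiment).** An experiment consists of a strictly causal filter $C$, the controller, and a causal filter $D$ whose inverse is a causal filter. The reference $r$, the plant input $u$ and the plant output $y$ satisfy

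$$r=D^{-1}\xi,\qquad u=r-Cy, \tag{1}$$

where $\xi$ is zero mean white Gaussian noise of unit variance. The *white experiment* is $C=0$, $D=1$.

**Definition 3 (Probing Experiment).** Let $\rho$ be the autocovariance of $r$, and let $0<\delta\le1/2$. In a probing experiment of size $\delta$, the sequences $C_m$ and $\rho(\tau)$ have finite support, and

$$\sum_m|C_m|<\delta,\qquad \rho(0)=1,\qquad \sum_{\tau\ne0}|\rho(\tau)|<\delta .$$

By spectral factorization, every even sequence $\rho$ with these properties is produced by some $D$. All probing experiments have the same reference power.

## III. Class of Nonlinear Systems

### A. Plants Subject to Process Noise

The process noise $w$ is a standard white Gaussian vector process, independent of $\xi$. Colored noise is obtained by including a shaping filter in the plant.

**Definition 4 (Class $\mathbb S$ of Plants).** A plant $y=P(u)$ belongs to $\mathbb S$ if

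$$y(t)=F\big(u(t),u(t-1),\dots;\,w(t),w(t-1),\dots\big) \tag{2}$$

and there are $L<\infty$ and $0<\lambda<1$ such that, with $\|x\|=\sum_{m\ge0}\lambda^m|x_m|$,

$$\begin{aligned}
|F(u;w)-F(\tilde u;w)|&\le L\|u-\tilde u\|,\\
|F(u;w)-F(u;\tilde w)|&\le L\big(1+\|u\|+\|w\|+\|\tilde w\|\big)\|w-\tilde w\|.
\end{aligned} \tag{3}$$

The output is centered: $\mathbb E\{y(t)\}=0$ in the white experiment.

The class allows stable linear blocks, saturations, dead zones, rectifiers and bounded noisy gains. It excludes relays and quantizers. The next definition formalizes the Type I nonlinearity of [4].

**Definition 5 (Type I Nonlinearity).** A plant has a Type I nonlinearity if its mean response $\bar F(u)=\mathbb E\{F(u;w)\}$ is not affine in $u$.

### B. Closed Loop Stability

**Definition 6 (Stable Experiment).** An experiment is stable for a plant if the following hold. For all $r$ and $w$ of at most polynomial growth, the loop has exactly one solution $(u,y)$ of at most polynomial growth. For some $L_0<\infty$ and $0<\mu<1$, any two solutions with the same $w$ satisfy

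$$|u(t)-\tilde u(t)|+|y(t)-\tilde y(t)|\le L_0\sum_{m\ge0}\mu^m|r(t-m)-\tilde r(t-m)|. \tag{4}$$

Finally, the solution driven by $\xi$ and $w$ has finite variance.

That solution is a time-invariant function of white noise, so it is stationary and ergodic.

**Property 1 (Small Gain).** An experiment is stable if $L\sum_m|C_m|<1-\lambda$.

*Proof.* Choose $\mu\in(\lambda,1)$ with $L(1-\lambda/\mu)^{-1}\sum_m|C_m|\mu^{-m}<1$. For each $t$, the map $u\mapsto r-CP(u)$ is a contraction in the norm $\sum_{m\ge0}\mu^m|u(t-m)|$. This gives existence, uniqueness and (4). It also bounds the norm of $u$ by a multiple of that of $r-CP(0)$, which gives polynomial growth and moments of all orders. ∎

The same contraction applies to the loop started at time $-T$, with $u(t)=0$ for $t<-T$. That loop satisfies (4) and the moment bounds uniformly in $T$, and it converges to the stationary loop in every $L^p$, $p<\infty$.

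### C. All-Pass Equivalence

Primes refer throughout to a second plant $P'\in\mathbb S$.

**Definition 7 (All-Pass Equivalence).** For an all-pass filter $A$, we write $P'\sim_AP$ if the processes $P'(Au)$ and $AP(u)$ have the same law for every bounded deterministic input $u$. Plants with $P'\sim_1P$ are regarded as the same plant.

For $k\ge1$ and $n\ge0$, define the kernels of a plant as the joint cumulants

$$\kappa_{k,n}(t_1,\dots,t_k;s_1,\dots,s_n)=\operatorname{cum}\big(y(t_1),\dots,y(t_k),u(s_1),\dots,u(s_n)\big) \tag{5}$$

in the white experiment. Their Fourier transforms are

$$K_{k,n}(x)=\sum_{t\in\mathbb Z^{k+n},\ t_1=0}\kappa_{k,n}(t)\,e^{-jx\cdot t},\qquad x\in\Sigma_{k+n}, \tag{6}$$

where $\Sigma_p$ is the torus of all $x\in\mathbb T^p$ whose entries sum to zero.

**Lemma 1 (Properties of the Kernels).** For plants in $\mathbb S$:

1. The kernel (5) is the derivative of $\operatorname{cum}(y(t_1),\dots,y(t_k))$, for the input $u=\xi+a$, with respect to $a(s_1),\dots,a(s_n)$ at $a=0$. It vanishes if some $s_m$ exceeds all of $t_1,\dots,t_k$.
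2. The kernels decay exponentially in the spread of their arguments. Hence $K_{k,n}$ is real analytic.
3. The plant has a Type I nonlinearity if and only if $K_{1,d}\not\equiv0$ for some $d\ge2$.
4. $P'\sim_AP$ holds if and only if $(u',y')$ and $(Au,Ay)$ have the same law in the white experiment. This is also equivalent to

$$K'_{k,n}(x)=K_{k,n}(x)\prod_m\hat A(x_m)\quad\text{for all }k\ge1,\ n\ge0. \tag{7}$$

*Proof.* See Appendix A.

## IV. Information Contained in the Best Linear Approximation

### A. Definition and Main Result

**Definition 8 (BLA [2], [4]).** In a stable experiment, with $S$ denoting (cross-)power spectra,

$$G_{\mathrm{BLA}}=\frac{S_{yr}}{S_{ur}}=\frac{G_{RY}}{1-\hat C\,G_{RY}},\qquad G_{RY}=\frac{S_{yr}}{S_{rr}}. \tag{8}$$

The controller is known, so $G_{\mathrm{BLA}}$ and $G_{RY}$ determine each other.

**Theorem 1 (Plants With the Same BLAs).** Let $P,P'\in\mathbb S$, and let $P$ have a Type I nonlinearity. The following statements are equivalent:

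1. For some $\delta>0$, the plants have the same BLA in every probing experiment of size $\delta$.
2. $P'\sim_AP$ for some all-pass filter $A$.
3. There is an all-pass filter $A$ such that $(r',u',y')$ and $(Ar,Au,Ay)$ have the same law in every experiment that is stable for both plants.

The implications $2\Rightarrow3\Rightarrow1$ hold without the Type I assumption.

*Proof.* See Appendices B–E.

The main implication is $1\Rightarrow2$. Each Taylor coefficient of $G_{RY}$ in the controller taps and the reference correlations is a sum over graphs, with one kernel (5) at each vertex. Long delays single out one graph. A first graph shows that $K'_{1,d}/K_{1,d}$ has modulus one, and a second shows that this ratio comes from an all-pass filter. A ring of copies of $K_{1,d}$ then reads out any other kernel placed at its center.

**Corollary 1 (Distortion and Noise Spectra).** Under the assumptions and statement 1 of Theorem 1, the two plants have the same BLA in every experiment that is stable for both. Wherever this BLA is finite, the stochastic nonlinear distortion $y_{\mathrm S}$ and the process noise contribution $y_{\mathrm P}$ of [4] also have the same spectra for both plants.

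*Proof.* Put $\check u=\mathbb E\{u|r\}$ and $\check y=\mathbb E\{y|r\}$. Then $y_{\mathrm S}=\check y-G_{\mathrm{BLA}}\check u$ and $y_{\mathrm P}=(y-\check y)-G_{\mathrm{BLA}}(u-\check u)$. Since $Ar$ and $r$ generate the same $\sigma$-algebra, statement 3 extends jointly to $\check u$ and $\check y$. A common all-pass filter changes no auto- or cross-spectrum. ∎

### B. Size of the Ambiguity

Both plants are causal, and this restricts $A$. Choose $d\ge2$ with $K_{1,d}\not\equiv0$, and put

$$h(z_1,\dots,z_d)=\sum_{\tau_1,\dots,\tau_d\ge0}\kappa_{1,d}(0;-\tau_1,\dots,-\tau_d)\,z_1^{\tau_1}\cdots z_d^{\tau_d}. \tag{9}$$

By Lemma 1, $h$ is holomorphic near the closed unit polydisc.

**Definition 9 (Input and Output Zeros).** A point $\alpha$ with $0<|\alpha|<1$ is an *input zero* if $z\mapsto h(z,z_2,\dots,z_d)$ vanishes at $z=\alpha$ for all $z_2,\dots,z_d$ on the unit circle. It is an *output zero* if this function always vanishes at $z=\alpha/(z_2\cdots z_d)$. The multiplicity is the smallest order of vanishing that occurs.

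The total number $n_0$ of these zeros, counted with multiplicity, is finite. To see this, fix one choice of $z_2,\dots,z_d$ for which the function is not identically zero.

**Theorem 2 (Finite Ambiguity).** Let $P,P'\in\mathbb S$, let $P$ have a Type I nonlinearity, and let $P'\sim_AP$. Then

$$A=\pm q^{\,n}A_{\mathrm{in}}/A_{\mathrm{out}},\qquad n\in\mathbb Z, \tag{10}$$

where $A_{\mathrm{in}}$ and $A_{\mathrm{out}}$ are causal rational all-pass filters. Their zeros, with multiplicity, are among the input zeros and the output zeros, respectively. Consequently, at most $2^{n_0+1}$ plants in $\mathbb S$ satisfy statement 1 of Theorem 1. If $n_0=0$, they are $P$ and $u\mapsto-P(-u)$.

*Proof.* See Appendix F.

### C. Impact of the Measurement Noise

As in [4], let $u$ and $y$ be recorded with additive stationary errors that have finite variance, are independent of $r$, and are not fed back. These errors do not change (8). Theorems 1 and 2 therefore hold whatever their law, even if it differs between the two plants. Thus, for plants with a Type I nonlinearity, the closed-loop BLAs separate the process noise from the measurement noise. The sample variances of the robust method contain only the sum of the two [3].

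### D. Detection of the Nonlinear Behavior

**Corollary 2 (A Constant BLA Excludes Type I).** If $P\in\mathbb S$ has one and the same BLA in all probing experiments of some size, then it has no Type I nonlinearity.

*Proof.* The linear plant $P'$ with impulse response $\kappa_{1,1}(0;-\tau)$ belongs to $\mathbb S$ and has the same BLAs. If $P$ had a Type I nonlinearity, Theorem 1 and (7) would give $K_{1,d}\equiv0$ for all $d\ge2$, contradicting Lemma 1. ∎

## V. Examples

Below, $w_{\mathrm c}$ is scalar process noise obtained from $w$ by causal filtering.

### A. Rectifier

Let $y=|u+w_{\mathrm c}|-y_0$, where $y_0$ centers the output. The BLA is zero in every open loop experiment.

Now take a probing experiment with $C=-\theta q^l$, and put $x=u+w_{\mathrm c}$. By Gaussian integration by parts, the impulse response $g_\theta(\tau)$ of $G_{RY}$ is the mean of $\partial y(0)/\partial r(-\tau)$. The chain rule gives $g_\theta(l)=\theta\,\mathbb E\{\operatorname{sgn}x(0)\operatorname{sgn}x(-l)\}$. With $R_w$ the autocovariance of $w_{\mathrm c}$, the arcsine law [19] yields

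$$\lim_{\theta\to0}\frac{g_\theta(l)}{\theta}=\frac2\pi\arcsin\frac{\rho(l)+R_w(l)}{1+R_w(0)}. \tag{11}$$

Two values of $\rho(l)$ give $R_w(0)$ and $R_w(l)$. Single-tap controllers thus reveal the whole spectrum of the process noise.

### B. Wiener-Hammerstein Plant

Let $y=G_{\mathrm{out}}f(G_{\mathrm{in}}u+w_{\mathrm c})$, with nonzero causal filters and a centered Lipschitz function $f$ that is not affine. For some $d\ge2$, the Hermite coefficient $f_d$ of $f$ in the white experiment is nonzero, and

$$h(z_1,\dots,z_d)=f_d\,G_{\mathrm{out}}(z_1\cdots z_d)\prod_{m=1}^dG_{\mathrm{in}}(z_m). \tag{12}$$

The input and output zeros are the nonminimum phase zeros of $G_{\mathrm{in}}$ and $G_{\mathrm{out}}$. By Theorems 1 and 2, the plants in $\mathbb S$ with the same BLAs are exactly

$$y=AG_{\mathrm{out}}\,f(A^{-1}G_{\mathrm{in}}u+w_{\mathrm c}),$$

with $A$ as in (10) and $n=0$. The BLAs therefore force the block structure. Apart from the sign, they leave open only the side of $f$ on which each all-pass factor sits.

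### C. Necessity of the Assumptions

*Variation of the controller.* The rectifier and the zero plant have the same BLA in every open loop experiment.

*Variation of the reference spectrum.* Let $P(u)=f(u)$, with $f$ Lipschitz, not affine, and $\mathbb E\{f(\xi)\}=0$. For $\alpha>1$, let $P'(u)=\alpha f((u+w_{\mathrm c})/\alpha)$, where $w_{\mathrm c}$ is white with variance $\alpha^2-1$. Take $D=1$ and any controller for which both loops are stable.

The signal $y'/\alpha$ is the closed loop output of $P$ for the unit white reference $\tilde r=(r+w_{\mathrm c})/\alpha$. Since $\mathbb E\{r|\tilde r\}=\tilde r/\alpha$, the plants have the same $G_{RY}$. They are not all-pass equivalent, because their output variances in the white experiment differ by the factor $\alpha^2$.

*Type I nonlinearity.* Let $y(t)=u(t-1)+u(t-2)f(w(t))$, with $f$ bounded, Lipschitz and not constant. This is the simulation example of [4] with a bounded gain in place of $w^2$. As shown there, the independence of $u(t-2)$ and $w(t)$ gives the BLA $q+\mathbb E\{f(w)\}q^2$, and this holds in every small probing experiment. A noiseless linear plant has the same BLAs.

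## VI. Conclusion

For discrete-time Lipschitz fading memory plants with a Type I nonlinearity, the BLAs under weak feedback determine the plant, process noise included, up to finitely many all-pass transformations. They also determine the distortion and noise spectra in stronger stable loops. The plant's own nonlinearity converts its higher order statistics into changes of the linear response.

Continuous-time plants, discontinuous nonlinearities and the accuracy obtainable from finite records are not treated. The proof uses high order derivatives in the controller taps, so it is not by itself a practical estimation method.

## Appendix A: Proof of Lemma 1

*Part 1.* By (3), $|F(u;w)|\le c(1+\|u\|+\|w\|^2)$. Hence finitely many samples of $(u,y)$ have a moment generating function near the origin. Shifting the white input by a finitely supported $a$ multiplies its density by $e^{a\cdot u}/\mathbb E\{e^{a\cdot u}\}$. The cumulant generating function of the output becomes

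$$b\mapsto\log\mathbb E\{e^{b\cdot y+a\cdot u}\}-\log\mathbb E\{e^{a\cdot u}\}.$$

Differentiation gives the first claim, and causality gives the second.

*Part 2.* We use the standard coupling argument [20]. If the $p=k+n\ge2$ time instants have spread $\Delta>0$, two consecutive ones, $t_-<t_+$, are at least $\Delta/(p-1)$ apart. In the variables at times $\ge t_+$, replace all $(u(s),w(s))$ with $s\le t_-$ by independent copies. By (3), each variable changes by $O(\lambda^{t_+-t_-})$ in $L^p$. The cumulant becomes zero, because the two groups are now independent. Hölder's inequality gives the decay.

*Part 3.* By part 1, the $\kappa_{1,n}(0;\cdot)$ are the Hermite coefficients of $\bar F(\xi)$. They vanish for all $n\ge2$ exactly when $\bar F$ agrees almost surely with the linear functional with coefficients $\kappa_{1,1}(0;-m)$. These are bounded by $L\lambda^m$, so both functionals are continuous for $\|\cdot\|$. White noise has full support for this norm, so the functionals then agree everywhere.

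*Part 4.* Let $\psi$ be a bounded Lipschitz function of finitely many samples. The function

$$u\mapsto\mathbb E\{\psi(P'(Au))\}-\mathbb E\{\psi(AP(u))\}$$

is Lipschitz for the norm $\sum_t\mu^{|t|}|u(t)|$ if $\mu<1$ is close to one. For this norm, bounded signals are dense and white noise has full support. The function therefore vanishes on all bounded signals if and only if it vanishes almost surely at $u=\xi$. Since $A\xi$ is again white, this is the first equivalence.

Equation (7) says that $(u',y')$ and $(Au,Ay)$ have the same cumulants. These determine the law, because the moment generating functions exist near the origin. ∎

## Appendix B: Diagram Expansion of the BLA

### A. Diagrams

Let $\mathcal E$ be a finite set of *edges*. It consists of one *external* edge $o$, a set $\mathcal E_{\mathrm f}$ of *feedback* edges, and a set $\mathcal E_{\mathrm r}$ of *reference* edges. Edge $i$ runs from a port $i^-$ to a port $i^+$. The *output ports* are $o^-$ and the $i^-$ with $i\in\mathcal E_{\mathrm f}$. All other ports are *input ports*.

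A lag vector $l\in\mathbb Z^{\mathcal E}$ is *admissible* if $l_i\ge1$ on $\mathcal E_{\mathrm f}$ and $l_i\ne0$ on $\mathcal E_{\mathrm r}$. For small $\theta=(\theta_i)_{i\ne o}$, it defines the probing experiment

$$C=-\sum_{i\in\mathcal E_{\mathrm f}}\theta_iq^{l_i},\qquad S_{rr}(\omega)=1+2\sum_{i\in\mathcal E_{\mathrm r}}\theta_i\cos(l_i\omega). \tag{13}$$

Let $g_\theta$ be the impulse response of $G_{RY}$ in this experiment.

A *diagram* $\Gamma$ is a partition of the ports into *vertices* such that each vertex contains an output port and the resulting multigraph is connected. A vertex $v$ has *type* $(k,n)$ if it has $k$ output and $n$ input ports. We then write $\kappa_v=\kappa_{k,n}$ and $K_v=K_{k,n}$. Its incidence vector is

$$b_v(i)=\mathbf 1[i^+\in v]-\mathbf 1[i^-\in v].$$

Given $\omega\in\mathbb T^{\mathcal E}$, port $i^\pm$ carries the frequency $\pm\omega_i$. Let $\omega|_v$ list the frequencies at $v$, output ports first. Put

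$$Z_\Gamma=\{\omega:\ \omega\cdot b_v=0\text{ for all }v\},\qquad W_\Gamma(\omega)=\prod_vK_v(\omega|_v). \tag{14}$$

The frequencies of the edges outside any spanning tree are free coordinates on $Z_\Gamma$. So $Z_\Gamma$ is a connected torus. Let $\nu_\Gamma$ be its uniform probability measure.

**Lemma 2 (Expansion).** For a plant in $\mathbb S$ and admissible $l$, the coefficient $g_\theta(-l_o)$ is smooth near $\theta=0$, and

$$\Big(\prod_{i\ne o}\partial_{\theta_i}\Big)g_\theta(-l_o)\Big|_{\theta=0}=\sum_\Gamma\int_{Z_\Gamma}W_\Gamma(\omega)\,e^{j\omega\cdot l}\,d\nu_\Gamma(\omega). \tag{15}$$

### B. Proof of Lemma 2

*Step 1: finite horizon.* Start the loop at time $-T$, and add a deterministic signal $a$ to the reference. For $t_1,\dots,t_k\le0$ and $s_1,\dots,s_n\in[-T,0]$, put

$$M_T(t;s)=\partial_{a(s_1)}\cdots\partial_{a(s_n)}\mathbb E\{y(t_1)\cdots y(t_k)\}\big|_{a=0}.$$

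Let $\varphi_\theta$ be the Gaussian density of $(r(-T),\dots,r(0))$. Because $C$ is strictly causal, the map from $u$ to $r$ is triangular with unit diagonal. Given $w$, the vector $(u(-T),\dots,u(0))$ therefore has density $f=\varphi_\theta(u-a+Cy)$. In this formula, $y=P(u)$ depends on neither $\theta$ nor $a$. Direct differentiation gives

$$\partial_{\theta_i}f=\begin{cases}\sum_\sigma y(\sigma-l_i)\,\partial_{a(\sigma)}f,& i\in\mathcal E_{\mathrm f},\\[2pt] \sum_\sigma\partial_{a(\sigma-l_i)}\partial_{a(\sigma)}f,& i\in\mathcal E_{\mathrm r},\end{cases} \tag{16}$$

where all arguments of $a$ lie in $[-T,0]$. The second line is Price's identity.

Every derivative of $f$ in $(\theta,a)$ is $f$ times a polynomial in samples of $u$ and $y$, with locally bounded coefficients. By the moment bounds and Fubini's theorem, the output moments have locally bounded weak derivatives of all orders in $(\theta,a)$. They are also continuous, hence smooth, and (16) may be used under the integral.

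A *timing* assigns an integer $t(\cdot)$ to each port, with $t(o^-)=0$ and $t(i^+)-t(i^-)=l_i$ for all $i$. For $-T\le l_o\le0$, repeated use of (16) gives

$$\Big(\prod_{i\ne o}\partial_{\theta_i}\Big)M_T(0;l_o)=\sum M_T(\text{output times};\text{input times}). \tag{17}$$

The sum is over the timings whose input times lie in $[-T,0]$. Repeated derivatives are covered by repeating edges.

*Step 2: bounds uniform in $T$.* Since $S_{rr}\ge1/2$, we can write $r=r_0/\sqrt2+r_1$, with $r_0$ unit white noise independent of $r_1$. Move all derivatives in $M_T$ except $\partial_{a(s_m)}$ onto the density of $r_0$. This produces a Hermite polynomial in $r_0$. Bound the difference quotients in $a(s_m)$ by (4) and Hölder's inequality. For each $m$, the result is

$$|M_T(t;s)|\le c\sum_{b:\ t_b\ge s_m}\mu^{t_b-s_m}, \tag{18}$$

with $c$ independent of $T$, of the times, and of small $\theta$.

Consider a timing in (17) with spread $\Delta$. All its times are $\le0$, and two consecutive ones differ by at least $\Delta/(2|\mathcal E|)$. If this gap exceeds $\max_i|l_i|$, no edge crosses it, and $o$ lies above it. Each output port below the gap is then followed by a strictly later port below the gap. So the latest port below the gap is an input port, and every output port at or after its time lies above the gap.

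By (18), the term is $O(\mu^{\Delta/(2|\mathcal E|)})$. This bound is summable over the timings. Hence every $\theta$-derivative of $M_T(0;l_o)$ is bounded uniformly in $T$.

*Step 3: the limit $T\to\infty$.* Gaussian integration by parts gives

$$M_T(0;-\tau)=\sqrt2\,\mathbb E\{y(0)r_0(-\tau)\},\qquad \mathbb E\{y(0)r(-\tau)\}=\sum_{s=0}^TM_T(0;-s)\rho(\tau-s).$$

The first identity shows that $M_T(0;-\tau)$ converges. The second shows that the limit is $g_\theta(\tau)$, and that $g_\theta(\tau)=0$ for $\tau<0$. By Step 2 and the Arzelà-Ascoli theorem, $g_\theta(\tau)$ is smooth and the derivatives converge.

At $\theta=0$, moving all derivatives onto the input density shows that $M_T$ converges to the corresponding quantity $M$ of the stationary white experiment. By dominated convergence, the left side of (15) is the sum of $M$ over the timings with nonpositive times.

This restriction can be removed. If some time is positive, the latest port is an input port that is later than all output ports, and so $M=0$. This also covers the case $l_o>0$.

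*Step 4: diagrams.* By the moment-cumulant formula, the product rule and Lemma 1, $M$ is the sum of $\prod_v\kappa_v$ over all partitions of the ports in which each block has an output port.

Disconnected partitions contribute nothing. In a component that does not contain $o$, the latest port is an input port that is strictly later than all output ports of that component. The kernel of its block vanishes.

Finally, fix a diagram and insert the absolutely convergent series (6) into its integral in (15). Each term assigns times to the ports, up to one shift per vertex. It integrates to $\prod_v\kappa_v$ if its lag vector differs from $l$ by an integer combination of the $b_v$, and to zero otherwise. In the first case the vertices can be shifted to form a timing, which is unique because $\Gamma$ is connected. So the integral is the sum of $\prod_v\kappa_v$ over all timings. ∎

## Appendix C: Isolation of a Single Diagram

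**Lemma 3 (Isolation).** Let $P,P'\in\mathbb S$ satisfy statement 1 of Theorem 1. Let $\Gamma$ be a diagram with $V$ vertices and no self-loop, whose feedback edges form no directed cycle. Assume one of the following:

- (a) $V=2$.
- (b) $V\ge3$, $\Gamma$ stays connected when any one or two vertices are deleted, and at some vertex all input ports belong to reference edges.

Then $W'_\Gamma=W_\Gamma$ on $Z_\Gamma$.

*Proof. Step 1: no other diagram has the same torus.* Let $\tilde\Gamma$ be a diagram on the same edges with $Z_{\tilde\Gamma}=Z_\Gamma$. The incidence vectors of the two graphs span the same space, of dimension $V-1$. So $\tilde\Gamma$ has $V$ vertices. The graphs also have the same cycles, since these are the minimal supports of nonzero vectors orthogonal to that space. In particular, $\tilde\Gamma$ has no self-loop, and each of its vertices is determined by its incidence vector.

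In case (a), the only possible incidence vectors are $b_v$ and $-b_v$. Hence $\tilde\Gamma=\Gamma$.

In case (b), fix $v$. The graph $\Gamma-v$ is connected and has no cut vertex, so any two of its edges lie on a common cycle. Its edges therefore form a connected subgraph of $\tilde\Gamma$ as well. A maximal cycle-free subset of them has $V-2$ elements, so this subgraph misses exactly one vertex $\tilde v$ of $\tilde\Gamma$.

The vector $b_{\tilde v}$ is a combination of the incidence vectors of $\Gamma$ that vanishes on the edges of $\Gamma-v$. Its coefficients are thus constant on $\Gamma-v$, and $b_{\tilde v}=\varepsilon_vb_v$ with $\varepsilon_v=\pm1$. Any two of the $b_v$ are linearly independent, so $v\mapsto\tilde v$ is a bijection. Hence $\sum_v\varepsilon_vb_v=0$, which forces all signs to agree.

If the common sign were $-1$, the special vertex in (b) would correspond to a vertex of $\tilde\Gamma$ with no output port. Therefore $\tilde\Gamma=\Gamma$.

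*Step 2: averaging over long delays.* Consider the complex measure $\nu=\sum_{\tilde\Gamma}(W'_{\tilde\Gamma}-W_{\tilde\Gamma})\nu_{\tilde\Gamma}$ on $\mathbb T^{\mathcal E}$. By Lemma 2,

$$\int e^{j\omega\cdot l}\,d\nu(\omega)=0\quad\text{for all admissible }l. \tag{19}$$

Number the vertices of $\Gamma$ so that each feedback edge runs from a lower to a higher number. Put $B_m=b_{v_m}+\dots+b_{v_V}$ for $m=2,\dots,V$. On a given edge, the nonzero entries of the $B_m$ have the same sign, and there is at least one. On a feedback edge that sign is positive.

For any $l\in\mathbb Z^{\mathcal E}$, the vector $l+\sum_mn_mB_m$ is therefore admissible once all $n_m$ are large. Insert it into (19), and average each $n_m$ over $N$ consecutive large values. As $N\to\infty$, the average of $\exp(j\sum_mn_m\,\omega\cdot B_m)$ converges boundedly to the indicator function of $Z_\Gamma$. Thus all Fourier coefficients of the restriction of $\nu$ to $Z_\Gamma$ vanish, and the restriction is zero.

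A proper closed subgroup of a connected torus has measure zero. By Step 1, every $\nu_{\tilde\Gamma}$ with $\tilde\Gamma\ne\Gamma$ is therefore singular with respect to $\nu_\Gamma$. Hence $W'_\Gamma=W_\Gamma$ almost everywhere on $Z_\Gamma$, and everywhere by continuity. ∎

## Appendix D: Proof of Theorem 1, Implication 1 ⇒ 2

Choose $d\ge2$ with $H=K_{1,d}\not\equiv0$, and put $H'=K'_{1,d}$. We write their argument as $x=(x_0,\dots,x_d)$, with $x_0$ at the output port. Both functions are symmetric in $x_1,\dots,x_d$, and replacing $x$ by $-x$ conjugates them.

### A. Test Diagrams

The *dipole* has two vertices of type $(1,d)$. They are joined by one feedback edge, by the external edge in the opposite direction, and by $d-1$ reference edges.

A *rim* has $N\ge2$ vertices $v_1,\dots,v_N$ of type $(1,d)$, where $Nd$ is even. Feedback edges run along $v_1\to v_2\to\dots\to v_N$, and the external edge runs from $v_N$ to $v_1$. If $d$ is even, add $(d-2)/2$ reference edges parallel to each of these $N$ edges. If $d$ is odd, add $d-2$ reference edges parallel to each of $v_1v_2,\ v_3v_4,\dots$ Each rim vertex now has one unused input port.

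A *wheel* adds a hub of type $(k,n)$, with $k+n=N$, and one spoke from the hub to each rim vertex. Spokes at output ports of the hub are feedback edges. The other spokes are reference edges.

A *double wheel* has two hubs, each with at least three ports, and again one spoke per rim vertex. The vertices $v_1,\dots,v_6$ are attached to the two hubs alternately.

All these diagrams satisfy the conditions of Lemma 3, with a hub as the special vertex in case (b). Only the connectivity needs checking. If a hub is deleted, at most one rim vertex is deleted too. The rest of the rim is then connected, and any remaining hub is attached to it. If no hub is deleted, each remaining rim vertex is attached to a hub. In a double wheel, five pairs of rim neighbors link the two hubs, and two deleted vertices destroy at most four of these pairs.

In each test diagram, any given vertex $v$ is a leaf of some spanning tree. If $v$ has $p$ ports, $\omega|_v$ is therefore uniformly distributed on $\Sigma_p$ under $\nu_\Gamma$. In a double wheel, both hubs are leaves of one spanning tree, so their frequencies are independent.

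### B. The Ratio $H'/H$ Has Modulus One

Let $H_m(x)$ be $H$ evaluated with $x_m$ at the output port and the other entries at the input ports. Lemma 3 for the dipole, with the entries of $x$ permuted, gives

$$H'_m\overline{H'_n}=H_m\overline{H_n}\qquad(m\ne n). \tag{20}$$

Let $\Omega\subset\Sigma_{d+1}$ be the set where no $H_m$ vanishes. It is open and, by analyticity, has full measure. On $\Omega$, the ratios $\phi_m=H'_m/H_m$ satisfy $\phi_m\overline{\phi_n}=1$ for $m\ne n$.

There are at least three indices, so all $\phi_m$ equal one function $\phi$, with $|\phi|=1$. This function is symmetric in all $d+1$ arguments, and $\phi(-x)=\overline{\phi(x)}$.

### C. Construction of the All-Pass Filter

Apply Lemma 3 to the wheel whose hub has type $(1,d)$. It has $d+2$ vertices, and

$$\prod_v\phi(\omega|_v)=1 \tag{21}$$

on an open subset of $Z_\Gamma$ of full measure. On $\Omega$, define the real function

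$$\chi=\frac{(\partial_{x_0}-\partial_{x_1})\phi}{j\phi}.$$

It changes sign when $x_0$ and $x_1$ are exchanged, and $\chi(-x)=\chi(x)$.

Consider the triangle formed by the spokes to $v_1$ and $v_2$ and the feedback edge $v_1\to v_2$. Write its port frequencies as $(\alpha,-\gamma)$ at the hub, $(\beta,-\alpha)$ at $v_1$, and $(\gamma,-\beta)$ at $v_2$. A circulation around the triangle adds the same amount to $\alpha$, $\beta$ and $\gamma$, and keeps $\omega$ in $Z_\Gamma$. Differentiating (21) in this direction gives

$$\chi(\alpha,-\gamma,\dots)+\chi(\beta,-\alpha,\dots)+\chi(\gamma,-\beta,\dots)=0. \tag{22}$$

Almost everywhere, $\chi$ depends only on its first two arguments. For $d=2$ this is automatic. For $d\ge3$, add circulations around the triangles formed by the hub, $v_m$ and $v_{m+1}$, for $3\le m\le d$. They change the other hub frequencies arbitrarily, subject to their sum, and leave the frequencies at $v_1$ and $v_2$ fixed. The claim follows from (22) and Fubini's theorem.

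Deleting the three edges of the first triangle leaves the wheel connected. So $\alpha$, $\beta$ and $\gamma$ are independent and uniform. Fixing a generic $\gamma$ in (22) shows that $\chi$ is a function of $x_0$ plus a function of $x_1$. By antisymmetry,

$$\chi(x)=\eta(x_0)-\eta(x_1)\quad\text{almost everywhere}. \tag{23}$$

We next show that $\eta$ can be taken analytic. The function $\chi$ is a ratio of analytic functions. Restricting (23) to a generic line on which only $x_0$ and $x_2$ vary, we may take $\eta$ periodic and meromorphic near the real axis.

On a generic line $\sigma\mapsto(\sigma,s-\sigma,x_2,\dots,x_d)$, the function $\phi$ is meromorphic in $\sigma$ and has modulus one for real $\sigma$. It thus has no real zeros or poles, and so $\eta(\sigma)-\eta(s-\sigma)$ has no real pole. Choosing $s$ different from every sum of two real poles of $\eta$ shows that $\eta$ has none.

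From $\chi(-x)=\chi(x)$, the difference $\eta(-\sigma)-\eta(\sigma)$ is constant, so $\eta$ is even. Subtract its mean, which does not affect (23), and put

$$\hat A(\omega)=\exp\Big(j\int_0^\omega\eta(\sigma)\,d\sigma\Big).$$

This function is periodic and analytic, has modulus one, and satisfies $\hat A(-\omega)=\overline{\hat A(\omega)}$. It defines an all-pass filter $A$.

By (23) and symmetry, $\phi(x)/\prod_m\hat A(x_m)$ is locally constant on $\Omega$. The identity theorem on the connected torus $\Sigma_{d+1}$ gives $H'(x)=c\,H(x)\prod_m\hat A(x_m)$, with one constant $c$ of modulus one. Replacing $x$ by $-x$ shows that $c=\pm1$.

In (21), the factors $\hat A$ at the two ports of each edge cancel, so $c^{d+2}=1$. If $d$ is odd, this gives $c=1$. If $d$ is even, replace $A$ by $cA$. In both cases, (7) now holds for the type $(1,d)$.

### D. The Remaining Kernels

Let $K^A_{k,n}$ denote the right side of (7). Replacing every $K_{k,n}$ by $K^A_{k,n}$ leaves each $W_\Gamma$ unchanged, again because the factors cancel edge by edge. Put $p=k+n$. For $p=1$, (7) holds because both outputs are centered.

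Let $p\ge2$ with $pd$ even. Lemma 3 for the wheel with a hub of type $(k,n)$ gives

$$\big(K'_{k,n}-K^A_{k,n}\big)(\omega|_{\mathrm{hub}})\prod_{m=1}^pH'(\omega|_{v_m})=0.$$

The product over the rim is nonzero almost everywhere. Hence $K'_{k,n}=K^A_{k,n}$. This finishes the case of even $d$.

If $d$ is odd, the types with odd $p\ge3$ remain. For any two such types, equal or not, the double wheel gives in the same way

$$K'_{k,n}(x)\,K'_{\tilde k,\tilde n}(\tilde x)=K^A_{k,n}(x)\,K^A_{\tilde k,\tilde n}(\tilde x)\quad\text{for all }x,\tilde x.$$

If all these $K^A$ vanish, taking two equal factors shows that all these $K'$ vanish. Otherwise, fix a type and a point with $K^A_{\tilde k,\tilde n}(\tilde x)\ne0$. Two equal factors give $K'_{\tilde k,\tilde n}(\tilde x)=\varepsilon K^A_{\tilde k,\tilde n}(\tilde x)$ with $\varepsilon=\pm1$. It follows that $K'_{k,n}=\varepsilon K^A_{k,n}$ for all odd $p\ge3$.

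Replacing $A$ by $\varepsilon A$ removes this sign and does not affect even $p$. Thus (7) holds for all types, and Lemma 1 gives $P'\sim_AP$. ∎

## Appendix E: Proof of Theorem 1, Implications 2 ⇒ 3 ⇒ 1

Statement 3 implies statement 1 by Property 1, because a common all-pass filter preserves cross-spectra.

Assume statement 2, and fix an experiment that is stable for both plants. The plants are related only in law, so we cannot simply apply $A$ to the loop equations. We compare loops that are closed for a finite time instead.

*Step 1: the switched loop.* Put $u_T(t)=\xi(t)$ for $t\notin[1,T]$, and $y_T=P(u_T)$. For $t=1,\dots,T$, determine $u_T(t)$ recursively from $[D(u_T+Cy_T)](t)=\xi(t)$. This is possible because $D_0\ne0$ and $C$ is strictly causal.

The pair $(u_T,y_T)$ solves the loop for the reference $r_T=u_T+Cy_T$. The signal $D(r_T-r)$ vanishes on $[1,T]$ and has bounded second moments for $t\le0$. By the causality of $D^{-1}$ and by (4), the mean square distance between $(u_T,y_T)$ and the stationary solution decays exponentially in $t\in[1,T]$, uniformly in $T$. Together with (3), this also bounds the second moments of $u_T(t)$ and $y_T(t)$ for all $t$ and $T$.

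*Step 2: bounded relative entropy.* Let $\pi_T$ be the law of $(u_T,y_T)$, and let $\pi_0$ be the law of $(u,y)$ in the white experiment. On $[1,T]$, the map from $u_T$ to $\xi$ is triangular with diagonal $D_0$. Hence

$$\frac{d\pi_T}{d\pi_0}=\Lambda_T(u,y)=|D_0|^T\exp\Big(\tfrac12\sum_{t=1}^T\big[u(t)^2-x(t)^2\big]\Big),\qquad x=D(u+Cy). \tag{24}$$

The same function is $d\pi'_T/d\pi'_0$.

Let $A\pi_T$ be the law of $(Au_T,Ay_T)$. By Lemma 1, $A\pi_0=\pi'_0$. The relative entropy of $A\pi_T$ with respect to $\pi'_T$ is therefore

$$\mathbb E_{\pi_T}\{\log\Lambda_T(u,y)-\log\Lambda_T(Au,Ay)\}=\tfrac12\mathbb E_{\pi_T}\{u\cdot Qu-x\cdot Qx\}. \tag{25}$$

Here $Q=\Pi-A^{-1}\Pi A$, with $\Pi$ the projection onto the times $1,\dots,T$. We used that $A$ commutes with $C$ and $D$, and that its transpose is $A^{-1}$.

Since $Q=A^{-1}(A\Pi-\Pi A)$, the absolute values of its entries sum to at most $2(\sum_m|A_m|)(\sum_m|mA_m|)$. By Step 1, (25) is bounded uniformly in $T$.

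*Step 3: time averages.* Let $\psi$ be a bounded Lipschitz function of finitely many samples of a pair of signals, and average it over the time shifts $1,\dots,T$. By Step 1, the decay of $A_m$ and the ergodic theorem, this average converges in probability under both $A\pi_T$ and $\pi'_T$. The limits are $\mathbb E\{\psi(Au,Ay)\}$ and $\mathbb E\{\psi(u',y')\}$, taken in the stationary closed loops.

If the limits differed, there would be events $E_T$ with $A\pi_T(E_T)\to1$ and $\pi'_T(E_T)\to0$. The relative entropy is at least

$$A\pi_T(E_T)\log\frac1{\pi'_T(E_T)}-\log2,$$

so it would be unbounded. Hence $(u',y')$ and $(Au,Ay)$ have the same law. Since $r=u+Cy$, statement 3 follows. ∎

## Appendix F: Proof of Theorem 2

With $z_m=e^{jx_m}$, equation (7) for the type $(1,d)$ reads

$$h'(z_1,\dots,z_d)\prod_{m=1}^dA(z_m)=h(z_1,\dots,z_d)\,A(z_1\cdots z_d). \tag{26}$$

The function $A(z)$ is holomorphic and nonzero near the unit circle, so (26) extends to a complex neighborhood of the torus. Put $\zeta=z_2\cdots z_d$. Whenever $h(\cdot,z_2,\dots,z_d)\not\equiv0$, (26) gives

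$$A(\zeta z)=J(z)A(z), \tag{27}$$

with $J$ meromorphic near the closed unit disc.

First choose $z_2,\dots,z_d$ with $|\zeta|$ slightly below one. Repeated use of (27) continues $A$ meromorphically to $0<|z|\le1$. Let $\mathcal N$ be the countable set of its zeros and poles there.

Now take $z_2,\dots,z_d$ on the unit circle. For almost every choice, $h(\cdot,z_2,\dots,z_d)\not\equiv0$, and $\zeta$ is neither a root of unity nor a ratio of two points of $\mathcal N$. Equation (26) holds for $0<|z_1|\le1$. A zero of $A$ of order $k$ at $\alpha$ then forces $h(\cdot,z_2,\dots,z_d)$ to vanish to order at least $k$ at $\alpha$. A pole of order $k$ at $\alpha$ forces the same at $\alpha/\zeta$.

By continuity, these vanishing conditions hold for all $z_2,\dots,z_d$ on the circle. So the zeros and poles of $A$ are, with multiplicity, among the input and output zeros, respectively. In particular, $\mathcal N$ is finite.

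Let $A_{\mathrm{in}}$ and $A_{\mathrm{out}}$ be real Blaschke products whose zeros are these zeros and poles, respectively. The function $U=AA_{\mathrm{out}}/A_{\mathrm{in}}$ has no zero or pole in $0<|z|\le1$. By (27), the ratio $U(\zeta z)/U(z)$ is meromorphic at the origin. Its winding number on the unit circle is zero, so it has no zero or pole at the origin either. Since it has modulus one on the circle, it is constant.

Because $\zeta$ is not a root of unity, $U$ then has only one nonzero Laurent coefficient. This coefficient is real and has modulus one, which proves (10).

The plant $P'$ is determined by $P$ and $A$, and the factor $q^n$ has no effect on it because $w$ is stationary. There are at most $2^{n_0}$ choices of zeros and two signs. Together with Theorem 1, this gives the remaining claims. ∎
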